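\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GNN}{\Gamma_{\mathrm{NN}}}
\newcommand{\Egen}{\mathcal{E}_{\mathrm{gen}}(\GNN)}
\newcommand{\Eproj}{\mathcal{E}_{\mathrm{proj}}}
\newcommand{\Risk}{\mathfrak{R}_n}
\newcommand{\Rdep}{\mathfrak{R}^{\mathrm{dep}}_n}

\title{Sharp Rates for Deep Operator Learning in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

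\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Yang bounded the generalization error of ReLU networks that learn a Lipschitz operator between Banach spaces from $n$ noisy samples. Their bound grows polynomially with the output resolution and contains a noise term that does not decay. For outputs in a Banach lattice of finite cotype, or in a subspace of one, we replace it by $n^{-2/(2+d)}+\E\|\bar\eps\|^2$ plus the same projection errors. Here $d$ is the intrinsic input dimension and $\bar\eps$ is the average of all $n$ noise vectors. A matching lower bound determines the minimax rate in every Banach lattice. We also determine it in $\ell_p^m$ uniformly in $p$ and $m$, and in every Banach space when the noise may depend on the input. For $L^p$ with $1<p<2$ and conjugate exponent $p'$, the rate is $n^{-2/\max\{d+2,p'\}}$. Input-dependent noise slows it to $n^{-2/(d+p')}$, and so does restricting predictions to the span of the observed outputs.
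\end{abstract}

\section{Introduction}

Operator learning replaces the solver of a partial differential equation (PDE) by a map fitted to examples. A common design encodes the input function as a vector, applies a deep neural network, and decodes the result \cite{BHKS}. The norm in which a solution operator is stable is dictated by the equation, and often it has no inner product. Conservation laws lead to $L^1$, and maximum principles lead to the uniform norm.

Most of the statistical theory concerns Hilbert spaces. Error bounds for least squares over networks are given in \cite{LYCZL,RWZ}, and a resolution-independent analysis of kernel methods in \cite{SYZ}. Minimax rates for Lipschitz operators are studied by Adcock, Maier and Parhi \cite{AMP} and by Liu \cite{Liu}. With $d$-dimensional inputs and Hilbert-valued noise, the optimal squared error has Stone's order $n^{-2/(2+d)}$ \cite{Stone,AMP}.

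For Banach spaces, the main result of Chen, Wang and Yang \cite[Theorem 1]{CWY} has the form
\begin{equation}\label{eq:CWY}
\Egen\le C\Big(d_\Y^{\frac{6+d}{2+d}}\,n^{-\frac{2}{2+d}}\log^3 n+\sigma^2+\text{projection errors}\Big),
\end{equation}
where $d$ and $d_\Y$ are the input and output encoding dimensions and $\sigma$ bounds the noise. Their Theorems 2--5 are variants for another architecture and for structured problems. All contain $\sigma^2$ and a power of $d_\Y$ larger than one. The bounds of Adcock, Dexter and Moraga \cite{ADM} for holomorphic operators, which allow arbitrary noise, also have a non-decaying noise term. With a linear encoder one could apply Hilbert space theory to the encoded data. This costs the distortion between the output norm and a Euclidean norm, which for $L^p$, $p\ne2$, is again a power of $d_\Y$.

Two other lines of work are relevant. Kernel regression with Banach-valued responses is analyzed in \cite{FLTV,CC}. Heinrich and Hinrichs \cite{HH} showed that the optimal error for computing a single Banach-valued mean is governed by Rademacher type; see \cite{KNSV} for the effect of discretization. They leave the following question open:

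\textit{How much does the geometry of the output space add to the cost of learning an operator?}

In $L^p$ with $1<p<2$, the mean of $k$ samples has squared error $k^{-2/p'}$, where $p'=p/(p-1)$, and no estimator does better. Estimating one mean in each neighborhood of $k$ inputs then suggests the rate $n^{-2/(d+p')}$. We show that this is the correct rate if the noise law may vary with the input. Under the noise model of \cite{CWY} the correct rate is faster, because the slow convergence affects only one additive constant, which can be estimated from the whole sample.

\subsection{Our contributions}

\begin{itemize}[label=$\circ$]
\item For outputs in $L^p$ ($1\le p<\infty$), or in any closed subspace of a lattice of finite cotype, we construct a ReLU network that improves \eqref{eq:CWY} in three ways. The factor involving $d_\Y$ and the logarithms disappear, and $\sigma^2$ becomes $\E\|\frac1n\sum_i\eps_i\|^2$ (Theorem \ref{thm:lattice}). A second bound holds in every Banach space (Theorem \ref{thm:general}).
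\item We determine the minimax rate in every Banach lattice, and its exact dependence on $p$ and $m$ in $\ell_p^m$. In an arbitrary Banach space, the minimax risk tends to zero if and only if the space has nontrivial type (Theorem \ref{thm:minimax}).
\item We determine the minimax rate in every Banach space under input-dependent noise. We also show that local averaging and principal component decoders are suboptimal in $\ell_p$, $1<p<2$, when the noise is independent of the input (Theorem \ref{thm:dep}).
\item For pointwise bounded outputs in $L^p$, $p\le2$, empirical risk minimization with a modified loss has the same noise term and no dependence on $d_\Y$. This covers low-complexity operators (Theorem \ref{thm:erm} and Corollary \ref{cor:low}).
\end{itemize}

Several ingredients are classical. The trimmed mean is studied in \cite{Bickel,OOR}. Robust summaries of binned data are used in scalar regression in \cite{BCZ}, and regression on a net of sample points in \cite{KV}. In robust linear regression it is known that asymmetric noise biases only the intercept \cite{CW}, and losses based on differences of residuals go back to \cite{Jaeckel}. Our lower bounds combine the usual bump functions \cite{Stone,Tsybakov} with the unobserved random signs used for integration in \cite{HH}.

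\subsection{Organization}
Section \ref{sec:setup} describes the estimator and states the results. Section \ref{sec:pde} applies them to two PDEs, and Section \ref{sec:limits} lists what remains open. The proofs are in the appendix.

\section{Problem setup and main results}\label{sec:setup}

{\bf Notations.} Banach spaces are real and nonzero, and random vectors are strongly measurable. We write $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|$ for the norm of the output space. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, unless subscripts or the text indicate otherwise. Throughout, $n\ge2$. With independent uniform signs $s_i$, set
\[
\tau_k=\tau_k(\Y)=\sup_{\|y_1\|,\dots,\|y_k\|\le1}\Big(\E\Big\|\frac1k\sum_{i=1}^ks_iy_i\Big\|^2\Big)^{1/2}.
\]
Then $k^{-1/2}\le\tau_k\le1$. If $\Y$ has type $p$, then $\tau_k\lesssim_\Y k^{-1/p'}$. If $\Y$ has no type $p>1$, then by Pisier's theorem it contains almost isometric copies of every $\ell_1^k$, so $\tau_k=1$ for all $k$ \cite[Chapter 9]{LedTal}.

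\subsection{Operator learning and the estimator}

We observe $(u_i,v_i)$, where $v_i=\Phi(u_i)+\eps_i$, $i=1,\dots,n$, and approximate $\Phi$ by $D_\Y\circ\GNN\circ E_\X$ for a ReLU network $\GNN$.

\begin{assumption}[Lipschitz operator]\label{as:op}
The $u_i$ are i.i.d.\ with law $\gamma$, supported on a compact subset $\Omega_\X$ of a Banach space $\X$. The operator $\Phi:\Omega_\X\to\Y$ is $L_\Phi$-Lipschitz, and $\|\Phi\|\le R_\Y$ on $\Omega_\X$.
\end{assumption}

\begin{assumption}[Encoders and decoders]\label{as:enc}
The maps $E_\X:\X\to\R^{d_\X}$, $D_\X:\R^{d_\X}\to\X$, $E_\Y:\Y\to\R^{d_\Y}$ and $D_\Y:\R^{d_\Y}\to\Y$ vanish at zero and have Lipschitz constants $L_{E_\X},L_{D_\X},L_{E_\Y},L_{D_\Y}$.
\end{assumption}

These maps may be nonlinear. If they are trained on a separate sample, we condition on it. Let $\Pi_\X=D_\X\circ E_\X$ and $\Pi_\Y=D_\Y\circ E_\Y$, and let $L_\Pi\ge1$ be a Lipschitz constant of $\Pi_\Y$. For cell averages in $L^p$ one has $L_\Pi=1$ at every resolution.

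\begin{assumption}[Input dimension]\label{as:dim}
There are $d\ge1$ and $R>0$ such that, for every $0<r\le R$, the set $E_\X(\Omega_\X)$ is covered by at most $(R/r)^d$ closed Euclidean balls of radius $r$.
\end{assumption}

This always holds with $d=d_\X$ and $R=3L_{E_\X}R_\X$, where $R_\X>0$ bounds the norms of the inputs. If the encoded inputs lie on a compact smooth $d_0$-dimensional manifold, it holds with $d=d_0$. Thus we treat the settings of Theorems 1--3 of \cite{CWY} together.

\begin{assumption}[Noise]\label{as:noise}
The vector $(\eps_1,\dots,\eps_n)$ is independent of $(u_1,\dots,u_n)$, and $\|\eps_i\|\le\sigma$.
\end{assumption}

The $\eps_i$ need not be centered, identically distributed or mutually independent. Put $\bar\eps=\frac1n\sum_i\eps_i$. Always $\|\bar\eps\|\le\sigma$. For independent centered noise, symmetrization gives
\begin{equation}\label{eq:symm}
\E\|\bar\eps\|^2\le4\sigma^2\tau_n^2 .
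\end{equation}

\begin{assumption}[Lattice structure]\label{as:lat}
$\Y$ is a closed subspace of a Banach lattice $\Z$ that is $q$-concave for some $2\le q<\infty$. That is, $(\sum_i\|z_i\|^q)^{1/q}\le M_q\|(\sum_i|z_i|^q)^{1/q}\|$ for all finite families in $\Z$. We set $\kappa_\Y=qM_q^2$.
\end{assumption}

A lattice is $q$-concave for some finite $q$ exactly when it has finite cotype \cite[Section 1.f]{LT}. For $1\le p<\infty$, Minkowski's inequality gives $\kappa_\Y=\max\{2,p\}$ for $L^p$ and its subspaces, which include the Sobolev spaces $W^{s,p}$, $s\in\mathbb N$.

The quotient map $\Z\to\Z/\Y$ has a continuous right inverse that at most doubles norms \cite[Proposition 7.2]{Michael}. Subtracting from $z$ the chosen representative of its class gives a continuous map $P:\Z\to\Y$ with
\begin{equation}\label{eq:P}
\|Pz-y\|\le3\|z-y\|\qquad(z\in\Z,\ y\in\Y).
\end{equation}
If $\Z=\Y$, then $P$ is the identity. For $z_1,\dots,z_l\in\Z$, define the order statistics and the \emph{trimmed mean} by
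\begin{equation}\label{eq:T}
z_{(i)}=\bigwedge_{|S|=i}\ \bigvee_{j\in S}z_j,\qquad T(z_1,\dots,z_l)=3\int_{1/3}^{2/3}z_{(\lceil ls\rceil)}\,ds .
\end{equation}
For functions, $T$ averages the middle third of the values at each point of the domain. We write $z_I=(z_i)_{i\in I}$.

Fix an integer $1\le k\le n$. Put $h=2R(k/n)^{1/d}$ and $x_i=E_\X(u_i)$. The estimator has three steps.
\begin{enumerate}
\item \emph{Cells.} Scan the distinct points $x_i$ in lexicographic order, and keep a point if its distance from every point already kept exceeds $h$. Call the kept points the centers $c_1,\dots,c_J$. Draw independent uniform variables $\zeta_1,\zeta_2,\dots$ in $[0,1]$ and set
\[
\ell_j(x)=h^{-2}\big(|c_j|_2^2-2\langle c_j,x\rangle\big)+\zeta_j .
\]
Let $j(x)$ be the smallest index minimizing $\ell_j(x)$, and let $I_j=\{1\le i\le n:j(x_i)=j\}$. These sets are nonempty, because $j(c_j)=j$.
\item \emph{Local trimming and global correction.} Set
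\begin{equation}\label{eq:w}
t_j=T(v_{I_j}),\qquad w_j=t_j+\frac1n\sum_{i=1}^n\big(v_i-t_{j(x_i)}\big).
\end{equation}
\item \emph{Network.} With $\Lambda=1+L_{E_\Y}L_{D_\Y}$ and $\eta=n^{-5}\Lambda^{-2}$, set
\begin{equation}\label{eq:net}
\GNN(x)=\sum_{j=1}^J\Big(1-\eta^{-1}\big(\ell_j(x)-\min_l\ell_l(x)\big)\Big)_+E_\Y(Pw_j).
\end{equation}
\end{enumerate}
A ball of radius $h/2$ contains at most one center, so $J\le n/k$. The minimum in \eqref{eq:net} is computed by a binary tree, using $\min\{a,b\}=a-(a-b)_+$. Hence $\GNN$ is a ReLU network of depth $O(\log n)$ and width $O(n/k)$, with $O(\frac nk(d_\X+d_\Y+\log n))$ nonzero parameters.

\subsection{Main results}

Let $u\sim\gamma$ be independent of the data, and define
\begin{align*}
\Egen&=\E\|D_\Y\circ\GNN\circ E_\X(u)-\Phi(u)\|^2,\\
\Eproj&=L_\Pi^2L_\Phi^2\,\E\|\Pi_\X u-u\|_\X^2+\E\|\Pi_\Y\Phi(u)-\Phi(u)\|^2,\qquad A=L_\Phi L_{D_\X}R .
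\end{align*}

\begin{theorem}\label{thm:lattice}
Suppose Assumptions \ref{as:op}--\ref{as:lat} hold. For every $1\le k\le n$, the network \eqref{eq:net} satisfies
\[
\Egen\lesssim L_\Pi^2\Big[A^2\Big(\frac kn\Big)^{2/d}+\frac{\kappa_\Y\sigma^2+R_\Y^2}{k}+\E\|\bar\eps\|^2\Big]+\Eproj .
\]
In particular, $k=\lceil n^{2/(2+d)}\rceil$ gives depth $O(\log n)$, width $O(n^{d/(2+d)})$ and
\begin{equation}\label{eq:main}
\Egen\lesssim L_\Pi^2\Big[(A^2+\kappa_\Y\sigma^2+R_\Y^2)\,n^{-\frac2{2+d}}+\E\|\bar\eps\|^2\Big]+\Eproj .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:general}
Let $\Y$ be any Banach space and suppose Assumptions \ref{as:op}--\ref{as:dim} hold. Suppose that, conditionally on the inputs, the $\eps_i$ are independent, centered and bounded by $\sigma$. Take $T$ to be the arithmetic mean and $P$ the identity. Then, for every $1\le k\le n$,
\[
\Egen\lesssim L_\Pi^2\Big[A^2\Big(\frac kn\Big)^{2/d}+\frac{R_\Y^2}k+\sigma^2\tau_k^2\Big]+\Eproj .
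\]
\end{theorem}

\begin{remark}
The depth and width in \eqref{eq:main} have the same order in $n$ as in \cite[Theorem 1]{CWY}. Since $\tau_k\le1$, Theorem \ref{thm:general} already improves \eqref{eq:CWY} in every Banach space. Theorem \ref{thm:lattice} and \eqref{eq:symm} go further: they replace $\tau_k^2$, where $k$ is the local sample size, by $\kappa_\Y/k+\tau_n^2$. The trimmed mean of $k$ noise vectors fluctuates only by $k^{-1/2}$, even in $L^1$. It is biased, but all cells fluctuate around the same vector, and the correction in \eqref{eq:w} removes that vector.
\end{remark}

\subsubsection*{Optimality of the estimates}

Let $d$ be an integer and let $\gamma$ be uniform on $[0,1]^d$ with the Euclidean distance. Define
\[
\Risk(\Y)=\inf_{\widehat\Phi}\ \sup\ \E\int_{[0,1]^d}\|\widehat\Phi(u)-\Phi(u)\|^2\,du .
\]
The infimum is over all estimators, possibly randomized. The supremum is over $1$-Lipschitz maps with $\|\Phi\|\le1$, and over i.i.d.\ centered noise with $\|\eps_i\|\le1$ that is independent of the inputs. Define $\Rdep(\Y)$ in the same way, but allow any i.i.d.\ pairs $(u_i,\eps_i)$ with $\|\eps_i\|\le1$ and $\E[\eps_i\mid u_i]=0$.

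\begin{theorem}\label{thm:minimax}
\begin{enumerate}[label=(\roman*)]
\item For every Banach space, $\Risk(\Y)\gtrsim_d n^{-2/(2+d)}+\tau_n^2$. Moreover, $\Risk(\Y)\to0$ if and only if $\Y$ has type $p$ for some $p>1$.
\item If $\Y$ is a Banach lattice, or satisfies Assumption \ref{as:lat}, or has type 2, then
\[
\Risk(\Y)\asymp_{d,\Y}n^{-\frac2{2+d}}+\tau_n^2 .
\]
\item Let $1\le p\le\infty$, $m\in\mathbb N$ and $\lambda=\min\{p,\log(em)\}$. Then
\[
\Risk(\ell_p^m)\asymp_d\min\Big\{1,\Big(\frac\lambda n\Big)^{\frac2{2+d}}\Big\}+\frac{\min\{n,m\}^{(2/p-1)_+}}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dep}
\begin{enumerate}[label=(\roman*)]
\item For every Banach space,
\[
\Rdep(\Y)\asymp_d\min_{1\le k\le n}\big\{(k/n)^{2/d}+\tau_k^2\big\}.
\]
\item Let $\Y=\ell_p$ with $1<p\le2$. For every $n$ there are an operator and a noise law admissible for $\Risk(\Y)$ such that
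\[
\E\int_{[0,1]^d}\operatorname{dist}\big(\Phi(u),\operatorname{span}\{v_1,\dots,v_n\}\big)^2du\gtrsim_d n^{-\frac2{d+p'}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $L^p[0,1]$ and $\ell_p$ with $1<p<2$, Lemma \ref{lem:tau} below gives $\tau_k=k^{-1/p'}$. Therefore
\[
\Risk\asymp_{d,p} n^{-\frac{2}{\max\{d+2,\,p'\}}},\qquad \Rdep\asymp_{d,p} n^{-\frac2{d+p'}} .
\]
The Hilbert space rate thus persists exactly down to $p=1+\frac1{d+1}$. Part (ii) of Theorem \ref{thm:dep} also holds in $L^p$, which contains $\ell_p$ isometrically. It applies to every linear smoother with scalar weights, and to every network followed by a decoder built from principal components of the observed outputs.
\end{remark}

\subsubsection*{Empirical risk minimization and low-complexity operators}

The network \eqref{eq:net} is explicit. The same noise term can be reached by training all weights, provided the loss is changed. Let $\Y=\R^{d_\Y}$ carry the discrete $L^p$ norm $\|y\|=(d_\Y^{-1}\sum_t|y_t|^p)^{1/p}$ with $1\le p\le2$. Let $E_\Y,D_\Y$ be the identity and let $n$ be even. For a class $\F$ of scalar networks, put $r_i(\Gamma)=v_i-\Gamma(x_i)$ and take a measurable minimizer
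\begin{equation}\label{eq:erm}
\widehat\Gamma\in\operatorname*{argmin}_{\Gamma\in\F^{d_\Y}}\sum_{i=1}^{n/2}\sum_{t=1}^{d_\Y}\sqrt{1+\big(r_{2i}(\Gamma)-r_{2i-1}(\Gamma)\big)_t^2},\qquad
\GNN=\widehat\Gamma+\frac1n\sum_{i=1}^nr_i(\widehat\Gamma).
\end{equation}

\begin{theorem}\label{thm:erm}
In this setting, let the $u_i$ be i.i.d.\ with law $\gamma$, let Assumption \ref{as:noise} hold with i.i.d.\ noise, and let $|\Phi_t|\le1$ for every $t$. Suppose that the functions in $\F$ are bounded by $1$, and that $\F$ contains a $1/n$-net for the uniform norm on $E_\X(\Omega_\X)$ with at most $e^H$ elements, $H\ge1$. Put $\delta_t=\inf_{f\in\F}\|f\circ E_\X-\Phi_t\|_{L^2(\gamma)}$. Then
\[
\Egen\lesssim\|\delta\|^2+(1+\sigma)^2\frac Hn+\E\|\bar\eps\|^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:low}
Suppose in addition that $E_\X(\Omega_\X)\subset[0,1]^{d_\X}$ and $\Phi_t=g_t\circ V_t\circ E_\X$. Here the unknown maps $V_t:[0,1]^{d_\X}\to[0,1]^{d_0}$ are affine and the unknown $g_t:[0,1]^{d_0}\to[-1,1]$ are $L_g$-Lipschitz. There is a class $\F$ of sparse ReLU networks of depth $O(\log n)$ and width $O(n^{d_0/(2+d_0)})$ for which
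\[
\Egen\lesssim_{d_0,L_g}(1+\sigma)^2\Big(n^{-\frac2{2+d_0}}+\frac{d_\X}n\Big)\log^3(nd_\X)+\E\|\bar\eps\|^2 .
\]
\end{corollary}

This is the structure of \cite[Theorem 4]{CWY}, with explicit bounds on the $g_t$. The term $d_\X/n$ accounts for the unknown entries of $V_t$.

\section{Explicit complexity bounds for PDE operator learning}\label{sec:pde}

We work on $\mathbb T=\R/\mathbb Z$ with $\X=L^2(\mathbb T)$ and i.i.d.\ centered noise satisfying Assumption \ref{as:noise}. The initial data lie in a Lipschitz image of $[0,1]^d$ in $L^2$ that is bounded in $H^1$. The encoder returns $m^{-1/2}$ times the averages over $m$ equal cells, and the decoder rebuilds the step function. Both are $1$-Lipschitz, so $R$ does not depend on $m$. Poincar\'e's inequality gives $\|\Pi_\X u-u\|_\X=O(1/m)$. Constants in this section may depend on the family of initial data.

In both examples $\Pi_\Y$ is a linear projection of norm one. We apply Theorem \ref{thm:lattice} in its range, to the operator $\Pi_\Y\Phi$ and the labels $\Pi_\Y v_i$.

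\subsection{Burgers equation}
Let $\Phi$ map the initial datum of $w_t+ww_x=\nu w_{xx}$, $\nu\ge0$, to the entropy solution at time $t_*$, and take $\Y=L^1(\mathbb T)$. This map is an $L^1$ contraction and does not increase total variation \cite{Kruzhkov}. Averaging over $m$ cells therefore has $L^1$ error $O(1/m)$. The range is isometric to $\ell_1^m$, where $\kappa_\Y=2$ and $\tau_n^2\le m/n$. We obtain
\[
\Egen\lesssim(1+\sigma^2)n^{-\frac2{2+d}}+\sigma^2\frac mn+m^{-2},
\]
uniformly in $\nu$ and $t_*$, also after shocks have formed. For fixed $\sigma$, the rate is $n^{-2/(2+d)}$ whenever $n^{1/(2+d)}\lesssim m\lesssim n^{d/(2+d)}$. Regularity of the solutions thus makes the noise term decay, although $L^1$ has trivial type.

\subsection{Parabolic equation}
Let $\Phi$ map the initial datum of $w_t=w_{xx}$ to the solution at time $t_*>0$, and take $\Y=C(\mathbb T)$. Since $\Phi$ is bounded from $L^2$ to $C^2$, linear interpolation at $m$ equally spaced nodes has error $O(m^{-2})$. Its range is isometric to $\ell_\infty^m$. Suppose $\lambda=\log(em)\le n$ and take $k=\lceil n^{2/(2+d)}\lambda^{d/(2+d)}\rceil$. Theorem \ref{thm:lattice} and Lemma \ref{lem:tau} give
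\[
\Egen\lesssim_{t_*}(1+\sigma^2)\Big(\frac{\log(em)}n\Big)^{\frac2{2+d}}+m^{-2}.
\]
By Theorem \ref{thm:minimax}(iii), the logarithm cannot be removed for general Lipschitz operators.

\section{Limitations and discussions}\label{sec:limits}

We do not know whether Theorem \ref{thm:minimax}(ii) holds in every Banach space. For the remaining spaces of nontrivial type, $\Risk$ lies between the lower bound of Theorem \ref{thm:minimax}(i) and the rate of Theorem \ref{thm:dep}(i). The minimax statements also fix the noise level, and they do not describe the transition to noiseless data.

Our estimators differ from the Euclidean least squares fit of \cite{CWY}, and we make no claim that this fit attains our bounds. Theorem \ref{thm:erm} is closer to ordinary training, but it needs pointwise bounds and ignores optimization error. Finally, the exponent still depends on the intrinsic dimension $d$. The lower bounds show that this is unavoidable under a Lipschitz assumption alone.

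\begin{thebibliography}{99}\small
\bibitem{ADM} B. Adcock, N. Dexter, S. Moraga. Optimal deep learning of holomorphic operators between Banach spaces. arXiv:2406.13928, 2024.
\bibitem{AMP} B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem{BHKS} K. Bhattacharya, B. Hosseini, N. Kovachki, A. Stuart. Model reduction and neural networks for parametric PDEs. \emph{SMAI J. Comput. Math.} 7, 2021.
\bibitem{Bickel} P. Bickel. On some robust estimates of location. \emph{Ann. Math. Statist.} 36, 1965.
\bibitem{BCZ} L. Brown, T. Cai, H. Zhou. Robust nonparametric estimation via wavelet median regression. \emph{Ann. Statist.} 36, 2008.
\bibitem{CW} R. Carroll, A. Welsh. A note on asymmetry and robustness in linear regression. \emph{Amer. Statist.} 42, 1988.
\bibitem{CWY} K. Chen, C. Wang, H. Yang. Deep operator learning lessens the curse of dimensionality for PDEs. arXiv:2301.12227, 2023.
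\bibitem{CC} J. Chowdhury, P. Chaudhuri. Convergence rates for kernel regression in infinite dimensional spaces. arXiv:1610.09957, 2016.
\bibitem{FLTV} F. Ferraty, A. Laksaci, A. Tadj, P. Vieu. Kernel regression with functional response. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{HH} S. Heinrich, A. Hinrichs. On the randomized complexity of Banach space valued integration. arXiv:1312.3290, 2013.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Jaeckel} L. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1972.
\bibitem{KNSV} K. Kirchner, F. Nobile, C. Schwab, T. Vanzan. Optimized multilevel Monte Carlo methods in Banach spaces. arXiv:2605.24620, 2026.
\bibitem{KV} S. Kpotufe, N. Verma. Time-accuracy tradeoffs in kernel prediction: controlling prediction quality. \emph{J. Mach. Learn. Res.} 18, 2017.
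\bibitem{Kruzhkov} S. Kru\v{z}kov. First order quasilinear equations in several independent variables. \emph{Math. USSR Sbornik} 10, 1970.
\bibitem{LedTal} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LT} J. Lindenstrauss, L. Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.
\bibitem{LYCZL} H. Liu, H. Yang, M. Chen, T. Zhao, W. Liao. Deep nonparametric estimation of operators between infinite dimensional spaces. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{Liu} Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555, 2026.
\bibitem{Michael} E. Michael. Continuous selections I. \emph{Ann. of Math.} 63, 1956.
\bibitem{OOR} R. Oliveira, P. Orenstein, Z. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.
\bibitem{RWZ} N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582, 2024.
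\bibitem{SH} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 2020.
\bibitem{SYZ} L. Shi, J.-Q. Yang, D.-X. Zhou. Resolution-independent analysis of encoder--decoder operator learning via limiting kernels. arXiv:2609.13798, 2026.
\bibitem{Stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.
\bibitem{Tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

We use Krivine's functional calculus \cite[Theorem 1.d.1]{LT}. It says that an inequality between continuous, positively homogeneous functions of finitely many real variables remains true when elements of a Banach lattice are substituted. In a function space this just means applying the inequality pointwise.

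\begin{lemma}\label{lem:trim}
Let $\Z$ be as in Assumption \ref{as:lat}, and let $T$ be given by \eqref{eq:T}.
\begin{enumerate}[label=(\alph*)]
\item $T$ is symmetric, $T(0,\dots,0)=0$, $T(z_1+y,\dots,z_l+y)=T(z)+y$, and
\[
\|T(z)-T(z')\|\le\frac3l\sum_{i=1}^l\|z_i-z_i'\| .
\]
\item If $\|z_1\|,\dots,\|z_n\|\le\sigma$ and $I$ is a uniformly random subset of $\{1,\dots,n\}$ of size $l\ge1$, then
\[
\E\|T(z_I)-T(z_1,\dots,z_n)\|^2\lesssim\kappa_\Y\sigma^2/l .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For real numbers, $T$ is a convex combination of order statistics with weights at most $3/l$, and sorting does not increase $\ell_1$ distances. Hence $|T(a)-T(a')|\le\frac3l\sum_i|a_i-a_i'|$. Transfer this to $\Z$ and take norms. The other properties are immediate.

(b) By (a), both trimmed means have norm at most $3\sigma$. This settles the case $l<6q$, since $M_q\ge1$. Let $l\ge6q$. We claim that for $a\in\R^n$,
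\begin{equation}\label{eq:scalar}
\big(\E|T(a_I)-T(a)|^q\big)^{1/q}\lesssim\alpha\sqrt{q/l},\qquad\alpha=\frac1n\sum_{i=1}^n|a_i| .
\end{equation}
It is essential that only the first absolute moment appears on the right.

We may assume $\alpha>0$. Let $F$ and $F_I$ be the empirical distribution functions of $a$ and $a_I$, and let $\psi$ be the nearest-point map from $\R$ to $[1/3,2/3]$. The quantiles satisfy $F_I^{-1}(s)-F^{-1}(s)=\int_\R(\mathbf 1\{F_I(t)<s\}-\mathbf 1\{F(t)<s\})\,dt$. Integrating over $s$ gives
\[
T(a_I)-T(a)=3\int_\R\Delta(t)\,dt,\qquad\Delta(t)=\psi(F(t))-\psi(F_I(t)).
\]
Hoeffding's inequality for sampling without replacement \cite[Section 6]{Hoeffding} states that $\Pbb(|F_I(t)-F(t)|\ge r)\le2e^{-2lr^2}$. Thus $\|\Delta(t)\|_{L^q}\lesssim\sqrt{q/l}$ for every $t$.

Now let $|t|>16\alpha$. The proportion of indices with $|a_i|\ge|t|$ is at most $\alpha/|t|<1/3$. Hence $\Delta(t)\ne0$ requires at least $l/3$ such indices in $I$. A union bound over their positions in the sample shows that this has probability at most $2^l(\alpha/|t|)^{l/3}$. With $\vartheta=l/(3q)\ge2$, we get $\|\Delta(t)\|_{L^q}\le(8\alpha/|t|)^\vartheta$. Minkowski's inequality now yields
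\[
\|T(a_I)-T(a)\|_{L^q}\lesssim\alpha\sqrt{q/l}+\int_{16\alpha}^\infty\Big(\frac{8\alpha}t\Big)^\vartheta dt
=\alpha\sqrt{q/l}+\frac{16\alpha\,2^{-\vartheta}}{\vartheta-1}.
\]
Since $2^{-\vartheta}\le\vartheta^{-1/2}$, this proves \eqref{eq:scalar}.

The expectation over $I$ is a finite average, so \eqref{eq:scalar} transfers to $\Z$. By $q$-concavity,
\[
\big(\E\|T(z_I)-T(z)\|^q\big)^{1/q}\le M_q\big\|(\E|T(z_I)-T(z)|^q)^{1/q}\big\|\lesssim M_q\sqrt{q/l}\,\Big\|\frac1n\sum_i|z_i|\Big\|\le\sigma\sqrt{\kappa_\Y/l}.\qedhere
\]
\end{proof}

Let $u_0\sim\gamma$ be the test input and $x_0=E_\X(u_0)$. Write $I(i)=I_{j(x_i)}$ for $0\le i\le n$. Let $\mathcal A$ be the event that scanning $x_0,\dots,x_n$ produces the same centers as scanning $x_1,\dots,x_n$.

\begin{lemma}\label{lem:cells}
For $i\ge1$, and on $\mathcal A$ also for $i=0$, we have $|x_l-x_i|_2\le3h$ for all $l\in I(i)$. Moreover, for every measurable $f\ge0$,
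\[
\Pbb(\mathcal A^c)\le\frac1k,\qquad\E\frac{\mathbf 1_{\mathcal A}}{|I(0)|}\le\frac2k,\qquad\E\Big[\frac{\mathbf 1_{\mathcal A}}{|I(0)|}\sum_{l\in I(0)}f(u_l)\Big]\le\E f(u_0).
\]
\end{lemma}

\begin{proof}
The index $j(x)$ minimizes $h^{-2}|x-c_j|_2^2+\zeta_j$. Every scanned point is within $h$ of some center, hence within $\sqrt2h$ of its assigned center. This gives the first claim.

For the rest, we use a leave-one-out argument. Run Step 1 on all $n+1$ points with the same $h$ and $\zeta$. It partitions $\{0,\dots,n\}$ into at most $n/k$ groups. Call an index redundant if deleting it leaves the centers unchanged. An index is redundant unless it is the only index located at some center. So at most $n/k$ indices are not redundant, and every redundant index lies in a group of size at least two.

The event $\mathcal A$ says that $0$ is redundant. In that case $I(0)$ is the group of $0$ with $0$ removed. The construction is symmetric in the $n+1$ i.i.d.\ inputs, so we may average over the deleted index. The three quantities are then bounded by
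\[
\frac{n/k}{n+1},\qquad\frac1{n+1}\E\sum_{|G|\ge2}\frac{|G|}{|G|-1},\qquad\frac1{n+1}\E\sum_{|G|\ge2}\ \sum_{i\in G}\frac{1}{|G|-1}\sum_{l\in G\setminus\{i\}}f(u_l),
\]
where $G$ ranges over the groups. In the second expression each summand is at most $2$. In the third, the group $G$ contributes $\sum_{l\in G}f(u_l)$.
\end{proof}

\begin{lemma}\label{lem:tau}
\begin{enumerate}[label=(\alph*)]
\item In every Banach space, $\tau_l^2\le\max\{1,4k/l\}\,\tau_k^2$ for all $k,l\ge1$.
\item For $1\le p\le2$, we have $\tau_n=n^{1/p-1}$ in $\ell_p$ and $L^p[0,1]$. In $\ell_p^m$, the number $n\tau_n^2$ lies between $\frac14\min\{n,m\}^{2/p-1}$ and $\min\{n,m\}^{2/p-1}$.
\item With $\lambda=\min\{p,\log(em)\}$, the space $\ell_p^m$ satisfies Assumption \ref{as:lat} with $\kappa_\Y\lesssim\lambda$. If $p\ge2$, then also $\tau_n^2\lesssim\lambda/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $l\ge k$, an average of $l$ terms is the mean of its averages over subsets of size $k$, so $\tau_l\le\tau_k$. For $l<k$, repeat each of $l$ vectors $r=\lfloor k/l\rfloor\ge k/(2l)$ times and pad with zeros. A sum of $r$ signs is symmetric and has mean absolute value at least $\sqrt{r/2}$, by Khintchine's inequality. Jensen's inequality then gives $k\tau_k\ge\sqrt{r/2}\,l\tau_l$.

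(b) By Minkowski's inequality, $(\E\|\sum s_iy_i\|_p^2)^{1/2}\le\|(\sum y_i^2)^{1/2}\|_p\le(\sum\|y_i\|_p^p)^{1/p}$, with equality for disjoint supports. In $\ell_p^m$, the inequalities $|y|_2\le\|y\|_p\le m^{1/p-1/2}|y|_2$ also give $\tau_n^2\le m^{2/p-1}/n$. For the lower bound, apply (a) with $k=n$ and $l=\min\{n,m\}$, for which $\tau_l=l^{1/p-1}$.

(c) Take $q=2\lambda$. If $p\le q$, then $M_q=1$. Otherwise $\lambda=\log(em)$ and $\|y\|_p\le\|y\|_q\le\sqrt e\|y\|_p$, so $M_q\le\sqrt e$. For $p\ge2$, use in addition that $\ell_r$, $r=\min\{p,q\}$, has type 2 constant at most $\sqrt r$, by Khintchine's inequality.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Put $b=T(\eps_1,\dots,\eps_n)$ and $e_i=t_{j(x_i)}-\Phi(u_i)-b$ for $0\le i\le n$. Then $v_i-t_{j(x_i)}=\eps_i-e_i-b$ for $i\ge1$. Hence $b$ cancels in \eqref{eq:w}:
\begin{equation}\label{eq:identity}
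w_{j(x_0)}-\Phi(u_0)=e_0-\frac1n\sum_{i=1}^ne_i+\bar\eps .
\end{equation}

\emph{Local errors.} Lemma \ref{lem:trim}(a) gives
\[
\|e_i\|\le\frac3{|I(i)|}\sum_{l\in I(i)}\|\Phi(u_l)-\Phi(u_i)\|+\|T(\eps_{I(i)})-b\| .
\]
In particular $\|e_0\|\le6(R_\Y+\sigma)$ always. With $\rho(u)=\|\Pi_\X u-u\|_\X$, we have $\|u_l-u_i\|_\X\le L_{D_\X}|x_l-x_i|_2+\rho(u_l)+\rho(u_i)$. Therefore, for $i\ge1$, and on $\mathcal A$ for $i=0$,
\begin{equation}\label{eq:ei}
\|e_i\|^2\lesssim A^2\Big(\frac kn\Big)^{2/d}+L_\Phi^2\Big(\rho(u_i)^2+\frac1{|I(i)|}\sum_{l\in I(i)}\rho(u_l)^2\Big)+\|T(\eps_{I(i)})-b\|^2 .
\end{equation}

\emph{The noise.} Let $\pi$ be an independent uniform permutation. By Assumption \ref{as:noise}, the sequences $(u_{\pi(i)},\eps_{\pi(i)})_i$ and $(u_i,\eps_{\pi(i)})_i$ have the same law. The estimator, $b$ and $\bar\eps$ do not depend on the order of the pairs. We may therefore assume that the noise is $(\eps_{\pi(i)})_i$.

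Condition on the inputs, on $\zeta$ and on the noise before permutation. Each cell then receives a uniformly random subset of the noise vectors, of fixed size. By Lemma \ref{lem:trim}(b), the last term of \eqref{eq:ei} has conditional expectation $\lesssim\kappa_\Y\sigma^2/|I(i)|$.

For $i=0$ we apply Lemma \ref{lem:cells}, and use the crude bound on $\mathcal A^c$. For the average over $i\ge1$ we use
\[
\frac1n\sum_{i=1}^n\frac1{|I(i)|}=\frac Jn\le\frac1k,\qquad\sum_{i=1}^n\frac1{|I(i)|}\sum_{l\in I(i)}\rho(u_l)^2=\sum_{l=1}^n\rho(u_l)^2 .
\]
Substituting in \eqref{eq:identity} and using \eqref{eq:P}, we obtain
\begin{equation}\label{eq:table}
\E\|Pw_{j(x_0)}-\Phi(u_0)\|^2\lesssim A^2\Big(\frac kn\Big)^{2/d}+\frac{\kappa_\Y\sigma^2+R_\Y^2}k+\E\|\bar\eps\|^2+L_\Phi^2\E\rho(u_0)^2 .
\end{equation}

\emph{The network.} Let $\mathcal B$ be the event that the numbers $\ell_j(x_0)$ differ pairwise by at least $\eta$. The centers do not depend on $\zeta$, so $\Pbb(\mathcal B^c)\le n^2\eta$. On $\mathcal B$ we have $\GNN(x_0)=E_\Y(Pw_{j(x_0)})$, and hence
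\[
\|D_\Y\GNN(x_0)-\Phi(u_0)\|\le L_\Pi\|Pw_{j(x_0)}-\Phi(u_0)\|+\|\Pi_\Y\Phi(u_0)-\Phi(u_0)\| .
\]
In every case $\|Pw_j\|\le21(R_\Y+\sigma)$, and the at most $n$ coefficients in \eqref{eq:net} lie in $[0,1]$. So the error never exceeds $22n\Lambda(R_\Y+\sigma)$. The event $\mathcal B^c$ thus contributes $\lesssim n^4\Lambda^2\eta(R_\Y+\sigma)^2=(R_\Y+\sigma)^2/n$, which is absorbed in the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
The arithmetic mean has the properties in Lemma \ref{lem:trim}(a), and now $w_j=t_j$. Repeat the preceding proof with $b=0$ and without permuting the noise. Then $w_{j(x_0)}-\Phi(u_0)=e_0$. Given the inputs and $\zeta$, symmetrization and Lemma \ref{lem:tau}(a) bound the expectation of the last term in \eqref{eq:ei} by
\[
4\sigma^2\tau^2_{|I(0)|}\le4\sigma^2\tau_k^2\big(1+4k/|I(0)|\big).
\]
By Lemma \ref{lem:cells}, its contribution on $\mathcal A$ is at most $36\sigma^2\tau_k^2$. The other estimates are unchanged, and $\sigma^2/k\le\sigma^2\tau_k^2$.
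\end{proof}

\subsection{Proofs of the minimax theorems}

For the upper bounds, take $E_\X=D_\X$ to be the identity, $R=3\sqrt d$, and the estimator $u\mapsto Pw_{j(u)}$. It needs no output encoder. Its error is bounded by \eqref{eq:table}, or by the analogous estimate in the proof of Theorem \ref{thm:general}.

For the lower bounds, divide $[0,1]^d$ into $N^d$ equal cubes $Q_j$, and put $\beta(u)=N\operatorname{dist}(u,\partial Q_j)$ on $Q_j$. Then $0\le\beta\le1/2$, and $\beta\ge1/4$ on a set of measure $2^{-d}$. A map equal to $\beta(u)\theta_j$ on $Q_j$ is Lipschitz with constant $N\max_j\|\theta_j\|$. By Markov's inequality, the number $n_j$ of inputs in $Q_j$ is at most $2n/N^d$ with probability at least $1/2$.

\begin{lemma}\label{lem:cube}
Suppose $f_1,\dots,f_r\in\Y$ satisfy $\max_t|a_t|\le\|\sum_ta_tf_t\|\le e\max_t|a_t|$ for all $a\in\R^r$. Then
\[
\Risk(\Y)\gtrsim_d\min\big\{1,(\log(er)/n)^{2/(2+d)}\big\}.
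\]
\end{lemma}

\begin{proof}
Take $N=\lceil(n/\log(er))^{1/(2+d)}\rceil$. With independent uniform signs $s_{jt}$, let $\Phi(u)=\frac{\beta(u)}{10N}\sum_ts_{jt}f_t$ on $Q_j$. Let the noise be $\sum_t\xi_tf_t$, where the $\xi_t$ are independent with density $g(x)=3\cos^2(3\pi x/2)$ on $[-1/3,1/3]$. These models are admissible.

We have $\|(\sqrt g)'\|_{L^2}^2=9\pi^2/4$. For $0\le a\le1/(20N)$, the Hellinger affinity therefore satisfies
\[
\int\sqrt{g(x-a)g(x+a)}\,dx\ge1-2a^2\|(\sqrt g)'\|_{L^2}^2\ge1-\frac1{8N^2}\ge e^{-1/(4N^2)} .
\]
Condition on inputs with $n_j\le2n/N^d$. The sign $s_{jt}$ affects only the $t$-th coefficients of the labels in $Q_j$. The two possible laws of these coefficients have squared affinity at least $e^{-n/N^{d+2}}\ge1/(er)$. By Le Cam's inequality \cite[Lemma 2.3]{Tsybakov}, the Bayes error is at least a quarter of the squared affinity, hence at least $1/(4er)$.

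The $r$ testing problems are independent. So any procedure recovers all of $s_{j1},\dots,s_{jr}$ with probability at most $(1-\frac1{4er})^r\le e^{-1/(4e)}$. On the other hand, for fixed $u\in Q_j$, an estimate of $\Phi(u)$ with error less than $\beta(u)/(10N)$ determines all these signs. The Bayes risk at $u$ is thus $\gtrsim\beta(u)^2N^{-2}$. Integrate over $u$.
\end{proof}

\begin{lemma}\label{lem:hidden}
Let $\theta(s)=\frac1k\sum_{l=1}^ks_ly_l$ with independent uniform signs. Let $U\subset\{1,\dots,k\}$ be a random set, independent of $s$, with $\Pbb(l\in U)=p_0$ for every $l$. Suppose that the signs $s_U$ remain independent and uniform given $U$, the other signs and a random vector $\widehat\theta$. Then $\E\|\widehat\theta-\theta(s)\|^2\ge p_0^2\,\E\|\theta(s)\|^2$.
\end{lemma}

\begin{proof}
For a symmetric random vector $Z$ and a fixed $y$, convexity gives $\E\|Z-y\|^2\ge\E\|Z\|^2$. Applied conditionally, this bounds the risk below by $\E\|\frac1k\sum_{l\in U}s_ly_l\|^2$. Now apply Jensen's inequality to the expectation over $U$.
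\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(i) Lemma \ref{lem:cube} with $r=1$ gives the term $n^{-2/(2+d)}$. Next fix $y_1,\dots,y_n$ in the unit ball. Given signs $s$, let $v_i=\frac12s_{l_i}y_{l_i}$, where the $l_i$ are independent, uniform on $\{1,\dots,n\}$, and independent of the inputs. This is an admissible model with the constant operator $\Phi=\theta(s)/2$. Each index is unobserved with probability $(1-1/n)^n\ge1/4$. Lemma \ref{lem:hidden} gives $\Risk\ge\tau_n^2/64$.

If $\Y$ has trivial type, it follows that $\Risk\ge1/64$. Otherwise $\tau_k\to0$, and Theorem \ref{thm:general} with $k=\lceil\sqrt n\rceil$ shows that $\Risk\to0$.

(ii) Under Assumption \ref{as:lat}, use \eqref{eq:table} and \eqref{eq:symm}. For type 2, use Theorem \ref{thm:general}. In both cases take $k=\lceil n^{2/(2+d)}\rceil$. A Banach lattice that is not $q$-concave for any finite $q$ contains almost isometric copies of every $\ell_\infty^m$ \cite[Theorems 1.f.7 and 1.f.12]{LT}, and hence of every $\ell_1^n$. Then $\tau_n=1$, and the zero estimator attains the rate.

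(iii) For $r=\min\{m,\lfloor e^p\rfloor\}$, with $r=m$ if $p=\infty$, the first $r$ unit vectors satisfy the hypothesis of Lemma \ref{lem:cube}, and $\log(er)\ge\lambda$. Together with (i), Lemma \ref{lem:tau}(b) and $\tau_n^2\ge1/n$, this proves the lower bound. If $\lambda>n$, the zero estimator gives the upper bound. Otherwise use \eqref{eq:table} with $k=\lceil n^{2/(2+d)}\lambda^{d/(2+d)}\rceil$, together with \eqref{eq:symm} and Lemma \ref{lem:tau}(b,c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}]
(i) The upper bound follows from Theorem \ref{thm:general}, since $1/k\le\tau_k^2$. For the lower bound, let $k$ be the least integer with $(k/n)^{1/d}\ge\tau_k$. Then $2\le k\le n$. Evaluating at $k-1$ and using Lemma \ref{lem:tau}(a), we see that the minimum in the statement is at most $2\tau_{k-1}^2\le16\tau_k^2$. It suffices to show $\Rdep\gtrsim_d\tau_k^2$.

Choose $y_1,\dots,y_k$ in the unit ball so that $\tau^2:=\E\|\theta(s)\|^2\ge\tau_k^2/2$. Let $B\ge1$ be an absolute constant to be fixed, and put
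\[
N=\lceil(n/k)^{1/d}\rceil\le2/\tau,\qquad S=\{s\in\{\pm1\}^k:\|\theta(s)\|\le B\tau\}.
\]
Attach a sign vector $s^j$ to each cube. Given $u\in Q_j$, draw $l$ uniformly from $\{1,\dots,k\}$, draw a sign $\xi$ with mean $\beta(u)s^j_l$, and output $v=\xi y_l/(2B)$. The regression function is $\Phi(u)=\beta(u)\theta(s^j)/(2B)$, and the noise has norm at most $1$. If every $s^j$ lies in $S$, then $\Phi$ is $1$-Lipschitz. As a prior, take the $s^j$ independent and uniform on $S$.

Fix $u\in Q_j$ with $\beta(u)\ge1/4$, and fix the signs of the other cubes. Put $\widehat\theta=2B\widehat\Phi(u)/\beta(u)$, and replace it by $0$ if its norm exceeds $2B\tau$. This does not increase $\|\widehat\theta-\theta(s^j)\|$ when $s^j\in S$.

The law of the data is defined for every $s^j$, so let $s^j$ be uniform on all of $\{\pm1\}^k$ for the moment. An index $l$ is never drawn in $Q_j$ with probability $(1-\frac1{kN^d})^n\ge1/4$. By Lemma \ref{lem:hidden}, $\E\|\widehat\theta-\theta(s^j)\|^2\ge\tau^2/16$. Outside $S$ the error is at most $3\|\theta(s^j)\|$. Kahane's inequality $\E\|\theta(s)\|^4\lesssim\tau^4$ \cite[Theorem 4.7]{LedTal} therefore gives
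\[
\E\big[\|\widehat\theta-\theta(s^j)\|^2\mathbf 1\{s^j\notin S\}\big]\le\frac{9\,\E\|\theta(s)\|^4}{B^2\tau^2}\le\frac{\tau^2}{32}
\]
once $B$ is large enough. Hence the risk of $\widehat\theta$ given $s^j\in S$ is at least $\tau^2/32$. Multiply by $\beta(u)^2/(2B)^2$, average over the other cubes and integrate over $u$.

(ii) Let $N=\lceil n^{1/(d+p')}\rceil$, and let $f_1,f_2,\dots$ be the unit vectors of $\ell_p$. Put $\Phi(u)=\beta(u)f_j/N$ on $Q_j$. Let the noise be $\pm f_l$, with a uniform sign and with $l$ uniform among $n^2$ indices not used by $\Phi$.

Fix $u\in Q_j$ with $\beta(u)\ge1/4$. With probability at least $1/4$, the $n$ noise indices are distinct and $n_j\le2n/N^d\le2N^{p'}$. On this event take any $\omega\in\R^n$, and let $W=\sum_{u_i\in Q_j}|\omega_i|$. If $W\le1/4$, the $j$-th coordinate of $\Phi(u)-\sum_i\omega_iv_i$ is at least $1/(8N)$. If $W>1/4$, the noise coordinates alone have norm $\|\omega\|_p\ge Wn_j^{-1/p'}\ge1/(8N)$. So the distance to the span is at least $1/(8N)$. Integrate over $u$.
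\end{proof}

\subsection{Proofs for empirical risk minimization}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
The minimization in \eqref{eq:erm} separates over the coordinates. Fix $t$, and let $\hat f=\widehat\Gamma_t$. Let $\xi,\xi'$ be independent copies of the $t$-th noise coordinate. Put $Z=\xi-\xi'$, $\alpha_t=\E|\xi|$, $\varphi(r)=\sqrt{1+r^2}$ and $\mu=\E\varphi''(Z)\le1$.

\emph{Curvature.} The interval $[-2\alpha_t,2\alpha_t]$ carries at least half of the law of $\xi$, and it is covered by at most $4\alpha_t+1$ disjoint half-open unit intervals. By Cauchy--Schwarz, $\Pbb(|Z|\le1)\ge1/(16\alpha_t+4)$. Since $\varphi''(r)=(1+r^2)^{-3/2}$, this gives
\begin{equation}\label{eq:mu}
1/\mu\lesssim1+\alpha_t .
\end{equation}
The function $G(z)=\E[\varphi(Z+z)-\varphi(Z)]$ is even, because $Z$ is symmetric. As $|(\log\varphi'')'|\le3/2$, we have $G''(z)\asymp\mu$ for $|z|\le4$. Thus $G(z)\asymp\mu z^2$ in this range.

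\emph{Excess loss.} For $f\in\F$ put $\Delta_f=\Phi_t-f\circ E_\X$. With $u,u',Z$ independent, define
\[
h_f=\varphi\big(Z+\Delta_f(u)-\Delta_f(u')\big)-\varphi(Z).
\]
Write $Qh_f$ for its mean and $Q_nh_f$ for its average over the $n/2$ independent pairs. Then $\hat f$ minimizes $Q_nh_f$, and
\[
|h_f|\le4,\qquad Qh_f\asymp\mu\operatorname{Var}_\gamma\Delta_f,\qquad Qh_f^2\le2\operatorname{Var}_\gamma\Delta_f\lesssim Qh_f/\mu .
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, a small absolute constant $c>0$ satisfies $Qe^{-c\mu h_f}\le e^{-c\mu Qh_f/2}$. Hence $\E\exp\{c\mu\frac n2(\frac12Qh_f-Q_nh_f)\}\le1$. Sum over the net, apply Jensen's inequality, and use $|h_f-h_{f'}|\le2\|f-f'\|_\infty$. This yields
\[
\E\sup_{f\in\F}\big(\tfrac12Qh_f-Q_nh_f\big)\le\frac{2H}{c\mu n}+\frac3n .
\]
Since $Q_nh_{\hat f}\le Q_nh_f$ for each fixed $f$, we conclude that
\begin{equation}\label{eq:var}
\E\operatorname{Var}_\gamma\Delta_{\hat f}\lesssim\delta_t^2+\frac H{\mu^2n}.
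\end{equation}

\emph{The additive constant.} The $t$-th coordinate of $W=\GNN(x_0)-\Phi(u_0)-\bar\eps$ is
\[
W_t=\Big(\frac1n\sum_{i=1}^n\Delta_{\hat f}(u_i)-\int\Delta_{\hat f}\,d\gamma\Big)-\Big(\Delta_{\hat f}(u_0)-\int\Delta_{\hat f}\,d\gamma\Big).
\]
By Hoeffding's inequality and a union bound over the net, the first bracket has second moment $\lesssim H/n$. The second is controlled by \eqref{eq:var}. With \eqref{eq:mu}, we get $(\E W_t^2)^{1/2}\lesssim\delta_t+(1+\alpha_t)\sqrt{H/n}$.

Finally, $\|(\alpha_t)_t\|\le\E\|\eps_1\|\le\sigma$, and the vector of ones has norm $1$. Since $p\le2$, Minkowski's inequality gives
\[
(\E\|W\|^2)^{1/2}\le\big\|\big((\E W_t^2)^{1/2}\big)_t\big\|\lesssim\|\delta\|+(1+\sigma)\sqrt{H/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:low}]
Constants here depend on $d_0$ and $L_g$. Let $N=\lceil n^{d_0/(2+d_0)}\rceil$. We use two results of \cite{SH}, both for ReLU networks with parameters in $[-1,1]$. By its Theorem 5, each $g_t$ is uniformly within $O(N^{-1/d_0})$ of a network of depth $O(\log n)$ and width $O(N)$ with $O(N\log n)$ nonzero parameters. By its Lemma 5, the networks on $[0,1]^{d_\X}$ of depth $L$ and width $w$ with at most $K$ nonzero parameters have a uniform $1/n$-net of log-cardinality $O(KL\log(nLwd_\X))$.

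The coefficients of $V_t$ lie in $[-1,1]$, since they are values or differences of values at vertices of the cube. As $V_t$ is nonnegative on the cube, it is realized by one more ReLU layer with $d_0(d_\X+1)$ parameters. Let $\F$ consist of all networks of the resulting size, with output clipped to $[-1,1]$. Then $\delta_t\lesssim N^{-1/d_0}$ and $H\lesssim(N+d_\X)\log^3(nd_\X)$. Apply Theorem \ref{thm:erm}.
\end{proof}

\end{document}
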